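# SHARP CONVEXITY GAPS FOR DISTRIBUTIONALLY ROBUST CHANCE CONSTRAINED PROBLEMS UNDER MEAN AND CONFIDENCE SETS INFORMATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study an individual distributionally robust chance constraint when the mean lies in a convex compact set and $J$ convex compact confidence sets, the support included, have prescribed minimal probabilities. The feasible region need not be convex, and we ask by what factor the risk level can grow on its convex hull. Assuming that some admissible mean lies in all the confidence sets, we determine the best dimension-free factor for every inclusion pattern. It equals $4\cos^2(\pi/(J+2))<4$ for nested sets and $J$ for unrestricted sets, and its supremum over patterns of width $\omega$ is $(1+\sqrt\omega)^2$. If this mean is interior to the sets, an explicit convex program attains the best factor for nested sets and a factor below $4\omega$ in general. The nested result extends to concave-convex constraint functions and upper bounds on the second order moment. Without the common point, the best factor for nested sets is $J$.

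## 1. Introduction

A distributionally robust chance constrained problem (DRCCP) requires a random constraint to fail with probability at most $\varepsilon$ under every distribution in an information set. Ordinary chance constraints are usually nonconvex, but taking the worst case often restores convexity. For an individual linear constraint with known first and second order moments, this is due to El Ghaoui et al. [7] and Calafiore and El Ghaoui [3]. Zymler et al. [20] showed that the worst case conditional value-at-risk (CVaR) approximation is exact in that setting. Xie and Ahmed [18] obtained convex reformulations for a single uncertain constraint under convex moment conditions.

Wiesemann et al. [17] added probability bounds on confidence sets to moment information, and Hanasusanto et al. [9] examined the tractability of probability bounds and chance constraints over such models. Ding et al. [6] considered DRCCPs in which the mean set and the confidence sets are general convex compact sets. Their Theorem 3.1 states an equivalent convex program for confidence sets that are nested or disjoint. They leave open overlapping sets, and also nonlinear constraints under several confidence sets. We shall see that their program is safe but not equivalent: the feasible region can be nonconvex for two nested sets.

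For nonconvex chance constraints one has the CVaR approximation [13], refinements of it [4, 11], and decomposition methods [16]. Xie and Ahmed [19] obtained guarantees with a relaxed risk level for covering problems with a known distribution. Under mean and confidence sets information, we know of no earlier convex approximation whose loss in the risk level is bounded independently of the dimension and the number of sets.

This suggests the following question: *how far from convex is a chance constraint under this information?* We measure the distance by the least $\gamma$ such that every convex combination of decisions of risk at most $\varepsilon$ has risk at most $\gamma\varepsilon$. We impose lower bounds on the probabilities of $J$ convex compact sets, one of which is the support. If some admissible mean belongs to all of them, the best constants valid in all dimensions are as follows.

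| Confidence sets | Best constant |
|---|---|
| $J$ nested sets | $4\cos^2\frac{\pi}{J+2}$ |
| any number of sets, at most $\omega$ of them pairwise incomparable | $(1+\sqrt\omega)^2$ |
| $J$ unrestricted sets | $J$ |

All three follow from one formula, valid for every inclusion pattern.

The upper bound moves probability mass to a barycenter. This device is classical for Chebyshev inequalities [12], and Pesenti et al. [14] use closedness under such moves to obtain exact convexification. Our information sets are not closed under them, and the main task is to compute the exact cost of restoring feasibility. We then enforce the constraint on a deterministic uncertainty set, as is customary in robust optimization [2], and use the support function calculus of [1].

Section 2 proves the formula and its sharpness, evaluates it, and applies it to value-at-risk. Section 3 gives the convex programs. Section 4 treats nonlinear constraints and second order moments, and Section 5 concludes.

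## 2. DRCCP under first order moment and general confidence sets information

Consider the problem

$$
\min\ c^Tx\quad\text{s.t.}\quad \inf_{P\in\mathcal P}P\big(w_0(x)+w(x)^T\xi\le0\big)\ge1-\varepsilon,\quad x\in\chi, \tag{1}
$$

where $\chi\subset\mathbb R^n$ is convex and compact, $w_0$ and $w$ are affine, and $\xi\in\mathbb R^k$. The information set is

$$
\mathcal P=\{P:\ \mathbb E_P[\xi]\in\mathcal U_\mu,\ \ P(X_j)\ge p_j,\ j=1,\dots,J\}. \tag{2}
$$

Here $\mathcal U_\mu,X_1,\dots,X_J$ are nonempty, convex and compact, $X_j\subset X_J$, $p_j\in[0,1]$ and $p_J=1$. Upper probability bounds are discussed in Remark 3.1. Our main assumption is:

**(H)** There is a point $\mu_0\in\mathcal U_\mu\cap X_1\cap\dots\cap X_J$.

It holds, for instance, when all the sets are built around the empirical mean.

For a Borel set $C$, put $V(C)=\sup_{P\in\mathcal P}P(C)$. For an affine function $a$ on $\mathbb R^k$, put $V(a)=V(\{a>0\})$, and let $F_\varepsilon=\{a:V(a)\le\varepsilon\}$. The chance constraint in (1) says that $\xi\mapsto w_0(x)+w(x)^T\xi$ belongs to the cone $F_\varepsilon$. We define the *convexity gap* by

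$$
\gamma(\mathcal P)=\inf\{\gamma\ge1:\ \operatorname{conv}F_\varepsilon\subset F_{\gamma\varepsilon}\ \text{ for all }\varepsilon>0\}.
$$

A *pattern* $\Pi$ is a partial order $\preceq$ on $\{1,\dots,J-1\}$. The confidence sets have pattern $\Pi$ if $i\preceq j$ implies $X_i\subset X_j$. An enumeration $\sigma=(\sigma_1,\dots,\sigma_{J-1})$ of these indices is *admissible* if $\sigma_l\succ\sigma_i$ implies $l<i$, so that larger sets come first. For such a $\sigma$ and $b\in\mathbb R^J_+$, let

$$
M_i=\sum_{l=i}^Jb_l,\qquad A_i=\sum_{l:\,\sigma_l\succ\sigma_i}b_l,\qquad h_i=\frac{M_i(A_i+b_i)}{M_i+A_i}, \tag{3}
$$

with $A_J=0$, and with $h_i=0$ if $M_i=0$. Since $b_i\le M_i$, the last expression is nondecreasing in $A_i$, and $b_i\le h_i\le M_i$. It is continuous and positively homogeneous in $b$. Define $\Gamma(\Pi)$ by

$$
\frac1{\Gamma(\Pi)}=\min_{\sigma\text{ admissible}}\ \ \min_{b\ge0,\ \sum b_i=1}\ \ \max_{1\le i\le J}h_i. \tag{4}
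$$

We shall prove that $\Gamma(\Pi)$ is the supremum of $\gamma(\mathcal P)$ over the information sets that have pattern $\Pi$ and satisfy (H).

To *merge* an event of positive probability means to move all its mass to its conditional mean. We use the standard fact that an integrable distribution concentrated on a convex Borel subset of $\mathbb R^k$ has its mean in that subset.

**Lemma 2.1.** *Assume (H). Let $P\in\mathcal P$, let $C$ be a convex Borel set, and let $S\subset\{1,\dots,J\}$ contain $J$. Put $D=C\cap\bigcap_{j\in S}X_j$. Suppose that $P(D)>0$ and that $\lambda\in[0,1]$ satisfies*

$$
\lambda P(D\cap X_j)\le(1-\lambda)P(C\setminus X_j),\qquad j\notin S. \tag{5}
$$

*Then $V(\{z\})\ge\lambda P(D)$ for some $z\in C$.*

*Proof.* Let $P_D$ be obtained from $P$ by merging $D$ into its conditional mean $z\in D$. Put $Q=\lambda P_D+(1-\lambda)\delta_{\mu_0}$, where $\delta_{\mu_0}$ is the Dirac measure. The mean of $Q$ belongs to $\mathcal U_\mu$, and $Q(\{z\})\ge\lambda P(D)$. For $j\in S$ we have $Q(X_j^c)=\lambda P(X_j^c)$. For $j\notin S$, (5) gives

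$$
Q(X_j^c)\le\lambda P(X_j^c)+\lambda P(D\cap X_j)\le P(X_j^c).
$$

Hence $Q\in\mathcal P$. $\square$

**Theorem 2.2.** *Assume (H), and let the confidence sets have pattern $\Pi$. Then every nonempty convex Borel set $C$ satisfies*

$$
V(C)\le\Gamma(\Pi)\,\sup_{z\in C}V(\{z\}). \tag{6}
$$

*Consequently, $\operatorname{conv}F_\varepsilon\subset F_{\Gamma(\Pi)\varepsilon}$ for every $\varepsilon>0$.*

*Proof.* Fix $P\in\mathcal P$ with $P(C)>0$. Put $\nu=P(\,\cdot\mid C)$ and $m=\sup_{z\in C}V(\{z\})/P(C)$. For (6), it suffices to find an admissible $\sigma$ and a probability vector $b$ with $h_i\le m$ for all $i$.

Start with $D_1=C\cap X_J$. Suppose that $i<J$ and that $\sigma_1,\dots,\sigma_{i-1}$ and $D_i$ have been chosen. If $\nu(D_i)>0$, define for each unused index $j<J$

$$
\lambda_j=\frac{\nu(X_j^c)}{\nu(X_j^c)+\nu(D_i\cap X_j)} .
$$

The denominator is at least $\nu(D_i)$, and $j\preceq j'$ implies $\lambda_{j'}\le\lambda_j$. Thus $\lambda_j$ is minimized by an index that is maximal among the unused ones. Let $\sigma_i$ be such an index. If $\nu(D_i)=0$, let $\sigma_i$ be any maximal unused index. In both cases put $D_{i+1}=D_i\cap X_{\sigma_i}$.

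The resulting enumeration is admissible. Let $b_i=\nu(D_i\setminus D_{i+1})$ for $i<J$, and $b_J=\nu(D_J)$. Then $b$ is a probability vector and $M_i=\nu(D_i)$. Only indices with $M_i>0$ need to be checked.

For $i<J$, apply Lemma 2.1 to $D_i$ with $\lambda=\lambda_{\sigma_i}$. Writing $A'=\nu(X_{\sigma_i}^c\setminus D_i)$, we obtain

$$
m\ge\lambda_{\sigma_i}M_i=\frac{M_i(A'+b_i)}{M_i+A'} .
$$

The sets $D_l\setminus D_{l+1}$ with $\sigma_l\succ\sigma_i$ are pairwise disjoint subsets of $X_{\sigma_i}^c\setminus D_i$. Hence $A'\ge A_i$, and so $m\ge h_i$. For $i=J$, the lemma with $\lambda=1$ gives $m\ge b_J=h_J$. This proves (6).

Now let $a$ be a convex combination of functions $a_i\in F_\varepsilon$. If $a(z)>0$, then $a_i(z)>0$ for some $i$, so $V(\{z\})\le\varepsilon$. Applying (6) to $\{a>0\}$ gives $V(a)\le\Gamma(\Pi)\varepsilon$. $\square$

The next theorem shows that the constant is best possible for each pattern, however small the risk level is.

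**Theorem 2.3.** *Let $\Pi$ be a pattern, $1\le\gamma<\Gamma(\Pi)$ and $0<\varepsilon<1/\gamma$. There is an information set (2) in $\mathbb R^J$ with pattern $\Pi$, with $\mathcal U_\mu=\{0\}$ and with $0\in\operatorname{int}X_j$ for all $j$, such that $\operatorname{conv}F_\varepsilon\not\subset F_{\gamma\varepsilon}$. One can also arrange that $X_i\subset\operatorname{int}X_j$ whenever $i\prec j$ or $i<j=J$.*

*Proof.* By (4) and continuity, there are an admissible $\sigma$ and a strictly positive probability vector $b$ with $\max_ih_i<1/\gamma$. Relabel so that $\sigma_i=i$. After multiplying $b$ by a number slightly larger than $\gamma\varepsilon$, we have

$$
\gamma\varepsilon<\sum_{i=1}^Jb_i<1,\qquad \max_ih_i<(1-\eta)\varepsilon \tag{7}
$$

for some $\eta\in(0,1)$. Put $b_0=1-\sum_{i=1}^Jb_i$.

*Step 1: the information set.* Let $e_1,\dots,e_J$ be the unit vectors and $e_0=-b_0^{-1}\sum_{l=1}^Jb_le_l$. Let $X_J=\operatorname{conv}\{e_0,\dots,e_J\}$. For $j<J$, put $B_j=\{l:1\le l<J,\ l\succeq j\}$ and

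$$
X_j=\operatorname{conv}\big(\{0\}\cup\{e_l:\ 0\le l\le J,\ l\notin B_j\}\big),\qquad 1-p_j=A_j+b_j .
$$

These sets have pattern $\Pi$ and contain $0$. With $\mathcal U_\mu=\{0\}$, the distribution $P^*=\sum_{l=0}^Jb_l\delta_{e_l}$ belongs to $\mathcal P$.

Two representations $\xi=\sum_{l=0}^Jy_le_l$ differ by a multiple of $(b_0,\dots,b_J)$. Let $y=y(\xi)$ be the unique one with $\min_ly_l=0$. It is continuous in $\xi$ and lies coordinatewise below every nonnegative representation. Therefore:

- $\sum_ly_l\le1$ on $X_J$;
- $y_l=0$ on $X_j$ for $l\in B_j$;
- $\xi_l=y_l-y_0b_l/b_0\le y_l$ for $l\ge1$.

Every $P\in\mathcal P$ has mean zero, so

$$
\mathbb E_P[y]=\lambda\,(b_0,\dots,b_J)\quad\text{for some }\lambda\in[0,1]. \tag{8}
$$

*Step 2: functions of small risk.* Define

$$
a_i(\xi)=\xi_i-\frac1\eta\Big(1-\sum_{l=i}^J\xi_l\Big),\qquad i=1,\dots,J .
$$

Fix $i$ and $P\in\mathcal P$. Put $E=\{a_i>0\}\cap X_J$, $v=(1-\eta)P(E)$ and $Y=\sum_{l\ge i}y_l$. On $E$ we have $0\le1-Y<\eta y_i$. Hence $y_i>0$ and $Y>1-\eta$ on $E$, and (8) gives

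$$
v\le\lambda M_i. \tag{9}
$$

For $i=J$ this yields $v\le h_J$. For $i<J$, let $W=\sum_{l\in B_i\setminus\{i\}}y_l$. We claim that on $X_J$

$$
\mathbf 1_{X_i^c}\ge W+(1-\eta)\mathbf 1_E .
$$

A point of $E$ lies outside $X_i$ because $y_i>0$. It also satisfies $W\le1-Y<\eta$, because every index in $B_i\setminus\{i\}$ is smaller than $i$. Outside $E$, the claim follows from $W\le1$ and from $W=0$ on $X_i$. Taking expectations and using (8) and (9), we get

$$
A_i+b_i\ge\lambda A_i+v\ge v\,(A_i/M_i+1).
$$

Thus $v\le h_i$ again. By (7), $V(a_i)<\varepsilon$ for all $i$.

*Step 3: a combination of large risk.* Let $a=\sum_i\theta_ia_i$, where the weights sum to one and are proportional to $(\eta/2)^i$. For $1\le l\le J$,

$$
a(e_l)=\theta_l-\frac1\eta\sum_{i>l}\theta_i>0 .
$$

Choose $0<\kappa<\min_{l\ge1}a(e_l)$. Then $P^*(a-\kappa>0)>\gamma\varepsilon$ by (7).

*Step 4: interior points.* For $\rho>0$, add to $X_j$ the closed ball about $0$ of radius $(J-j)\rho$ if $j<J$, and of radius $J\rho$ if $j=J$. The enlarged sets have the required interior properties, and their information set $\mathcal P_\rho$ contains $P^*$. It remains to show that, for small $\rho$, each $a_i-\kappa$ has risk at most $\varepsilon$ under $\mathcal P_\rho$.

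Otherwise, for some $i$, there are $\rho_n\to0$ and $P_n\in\mathcal P_{\rho_n}$ with $P_n(a_i\ge\kappa)>\varepsilon$. The supports are uniformly bounded, so a subsequence converges weakly to some $P$ with mean zero. The portmanteau theorem, applied to closed neighborhoods of the $X_j$, shows that $P\in\mathcal P$. It also gives $P(a_i\ge\kappa)\ge\varepsilon$, which contradicts Step 2. $\square$

Without (H), the picture is as follows.

**Proposition 2.4.** *Let $\mathcal P$ be nonempty, and do not assume (H).*

(i) *If any two confidence sets are nested or disjoint, then $\gamma(\mathcal P)\le J$. Equality can hold for nested sets.*

(ii) *If the sets have pattern $\Pi$, and there are $P_0\in\mathcal P$ and $\theta\in[0,1)$ with $P_0(X_j^c)\le\theta(1-p_j)$ for all $j$, then $\gamma(\mathcal P)\le\Gamma(\Pi)/(1-\theta)$.*

*Proof.* (i) Classify the points of $X_J$ by the smallest confidence set containing them. Given $P\in\mathcal P$ and a convex Borel set $C$ with $P(C)>0$, some class meets $C$ in an event of probability at least $P(C)/J$. Merging this event preserves the mean and decreases no $P(X_j)$. Hence (6) holds with the constant $J$, and $\gamma(\mathcal P)\le J$.

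For equality, take $X_j=\operatorname{conv}\{e_1,\dots,e_j\}\subset\mathbb R^J$, $p_j=j/J$ and $\mathcal U_\mu=\{(1/J,\dots,1/J)\}$. The variable $\xi_1+\dots+\xi_j\in[0,1]$ has mean $j/J$ and equals $1$ with probability at least $j/J$. So it is almost surely $0$ or $1$. Thus $\mathcal P$ contains only the uniform distribution on the $e_i$. Each function $\xi_i$ has risk $1/J$, and their average has risk $1$.

(ii) In the proof of Lemma 2.1, take $Q=\lambda'P_D+(1-\lambda')P_0$ with $\lambda'=(1-\theta)\lambda$. Write $t_j=1-p_j$. For $j\notin S$, (5) gives $\lambda'P(D\cap X_j)\le(1-\theta)(1-\lambda')t_j$, so

$$
Q(X_j^c)\le\lambda't_j+(1-\theta)(1-\lambda')t_j+(1-\lambda')\theta t_j=t_j .
$$

The other constraints hold for both $P_D$ and $P_0$. Hence the lemma remains true with its conclusion multiplied by $1-\theta$, and the proof of Theorem 2.2 applies. $\square$

### 2.1. Examples

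We now evaluate (4).

**Example 2.1** (nested sets). If $\Pi$ is a total order, then

$$
\Gamma(\Pi)=\Gamma_J:=4\cos^2\frac{\pi}{J+2}. \tag{10}
$$

To see this, put $\tau_i=b_1+\dots+b_i$ and $\tau_0=0$. Then (3) becomes $h_i=\tau_i(1-\tau_{i-1})$. With $\phi=\pi/(J+2)$, let

$$
\tau_i^*=\frac{\sin i\phi}{2\cos\phi\,\sin(i+1)\phi},\qquad i=0,\dots,J .
$$

We have $\tau_0^*=0$ and $\tau_J^*=1$. The identity $2\cos\phi\sin i\phi=\sin(i-1)\phi+\sin(i+1)\phi$ gives $\tau_i^*(1-\tau_{i-1}^*)=1/\Gamma_J$. This recursion also shows that $\tau^*$ is increasing, so the value $1/\Gamma_J$ is attained. If some $b$ had $h_i<1/\Gamma_J$ for all $i$, induction would give $\tau_i<\tau_i^*$ for $i\ge1$, contradicting $\tau_J=1$. This proves (10).

The same recursion gives the classical bound for constant chain sequences; see [10]. The values $\Gamma_J$ are $1,\ 2,\ (3+\sqrt5)/2,\ 3,\dots$, and they increase to $4$.

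**Example 2.2** (unrestricted sets). If no two indices are comparable, then $A_i=0$ and $h_i=b_i$. Hence $\Gamma(\Pi)=J$. Since $h_i\ge b_i$ always, no pattern has a larger constant.

**Example 2.3** (bounded width). Let $\omega\ge1$ be the *width* of $\Pi$, the largest number of pairwise incomparable indices. For instance, nested confidence intervals for each of $\omega$ linear functions of $\xi$ give a pattern of width $\omega$. We claim that

$$
\omega+1\le\Gamma(\Pi)\le(1+\sqrt\omega)^2, \tag{11}
$$

and that neither bound can be improved in terms of $\omega$.

For the upper bound, fix $\sigma$ and a probability vector $b$. Put $T_i=A_i+b_i$ and $u=1/(\omega+\sqrt\omega)$. Let $i$ be the first index below $J$ with $T_i\ge u$, or $i=J$ if there is none. The set $\{\sigma_1,\dots,\sigma_{i-1}\}$ has at most $\omega$ minimal elements. The indices above or equal to any one of them have total mass less than $u$. Hence $M_i\ge1-\omega u=1/(1+\sqrt\omega)$. If $i=J$, then $h_J=M_J\ge(1+\sqrt\omega)^{-2}$. If $i<J$, then

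$$
\frac1{h_i}\le\frac1{T_i}+\frac1{M_i}\le(\omega+\sqrt\omega)+(1+\sqrt\omega)=(1+\sqrt\omega)^2 .
$$

For the lower bound, choose $\omega$ pairwise incomparable indices. Take an admissible enumeration that begins with all indices above or equal to a chosen one. Give mass $1/(\omega+1)$ to the position of each chosen index and to $J$. In the initial part of the enumeration, $A_i=0$ and $h_i=b_i$. Afterwards, $h_i\le M_i=1/(\omega+1)$. This proves (11), and Example 2.2 attains the lower bound.

Finally, take $\omega$ unrelated chains of length $N$, so that $J=\omega N+1$. Enumerate them cyclically from the top, and let $b_i=1/J$. For $i<J$ we have $A_i=\lfloor(i-1)/\omega\rfloor/J$, so $M_i+\omega A_i\le1$. The Cauchy–Schwarz inequality gives $(M_i+A_i)(M_i+\omega A_i)\ge(1+\sqrt\omega)^2M_iA_i$. Therefore

$$
h_i\le\frac{M_iA_i}{M_i+A_i}+b_i\le\frac1{(1+\sqrt\omega)^2}+\frac1J ,
$$

and $h_J=1/J$. Letting $N\to\infty$ shows that the upper bound in (11) is sharp.

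### 2.2. An application to value-at-risk

For a portfolio $x\in\mathbb R^k$ and $0<\varepsilon<1$, the worst case value-at-risk is

$$
\mathrm{VaR}_\varepsilon(x)=\min\Big\{t:\ \sup_{P\in\mathcal P}P(-x^T\xi>t)\le\varepsilon\Big\}.
$$

The minimum exists because the support is compact and the supremum is lower semicontinuous in $t$. Assume (H), nested sets and $\Gamma_J\varepsilon<1$. Since $F_\varepsilon$ is a cone, Theorem 2.2 gives

$$
\mathrm{VaR}_{\Gamma_J\varepsilon}(x_1+\dots+x_m)\le\mathrm{VaR}_\varepsilon(x_1)+\dots+\mathrm{VaR}_\varepsilon(x_m)
$$

for any number $m$ of portfolios. The general inequality of this kind has the level $m\varepsilon$ on the left; see [8]. Here a level below $4\varepsilon$ suffices. By Theorem 2.3, no constant smaller than $\Gamma_J$ works for all such information sets.

## 3. DRCCP under first order moment and nested confidence sets information

We now turn Theorem 2.2 into a convex program. Until Corollary 3.3, assume that

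$$
X_1\subset\dots\subset X_J,\qquad 0=p_0\le p_1\le\dots\le p_J=1,\qquad 0<\varepsilon<1 .
$$

Monotonicity of the $p_j$ is no restriction, since they can be replaced by their running maxima.

We use the following decomposition. Let $r_i\ge0$, and let a measure $R$ on $X_J$ satisfy $R(X_i)\ge r_1+\dots+r_i$ for all $i$, with equality for $i=J$. Then

$$
R=\sum_ir_iR_i,\qquad R_i\text{ a probability measure on }X_i. \tag{12}
$$

Indeed, for $i=1,\dots,J$ in turn, we can take mass $r_i$ from what remains of $R$ on $X_i$.

Let $\mathcal J_\varepsilon=\{j:1\le j\le J,\ p_{j-1}<1-\varepsilon\}$. For $j\in\mathcal J_\varepsilon$, let $r_{ji}$ be the length of $(p_{i-1},p_i]\setminus(p_{j-1},p_{j-1}+\varepsilon]$. Then

$$
\sum_{l\le i}r_{jl}=\begin{cases}p_i,&i<j,\\ \max\{p_{j-1},\,p_i-\varepsilon\},&i\ge j,\end{cases} \tag{13}
$$

and in particular $\sum_ir_{ji}=1-\varepsilon$. Define the convex compact sets

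$$
Z_j=\Big\{z\in X_j:\ \varepsilon z+\sum_{i=1}^Jr_{ji}u_i\in\mathcal U_\mu\ \text{ for some }u_i\in X_i\Big\}.
$$

**Lemma 3.1.** *Under (H), the closure of $\{z:V(\{z\})>\varepsilon\}$ equals $\bigcup_{j\in\mathcal J_\varepsilon}Z_j$.*

*Proof.* Suppose that $Q\in\mathcal P$ and $Q(\{z\})>\varepsilon$. Let $j$ be the smallest index with $z\in X_j$, and put $X_0=\emptyset$. Then $p_{j-1}\le Q(X_{j-1})<1-\varepsilon$, so $j\in\mathcal J_\varepsilon$. The measure $R=Q-\varepsilon\delta_z$ gives each $X_i$ at least the mass in (13). Decompose $R$ by (12), and let $u_i$ be the mean of $R_i$. This shows that $z\in Z_j$.

Conversely, let $z\in Z_j$, with corresponding points $u_i$. For $0<\theta<1$, put

$$
s=(1-\theta)(1-p_{j-1}),\qquad z_\theta=\frac{\theta\varepsilon z+s\mu_0}{\theta\varepsilon+s}\in X_j,
$$

$$
Q=(\theta\varepsilon+s)\delta_{z_\theta}+\theta\sum_ir_{ji}\delta_{u_i}+(1-\theta)p_{j-1}\delta_{\mu_0}.
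$$

This is a probability measure with mean $\theta(\varepsilon z+\sum_ir_{ji}u_i)+(1-\theta)\mu_0\in\mathcal U_\mu$. By (13),

$$
Q(X_i)\ge\theta p_i+(1-\theta)p_{j-1}\ge p_i\quad(i<j),\qquad Q(X_i)\ge\theta p_i+1-\theta\ge p_i\quad(i\ge j).
$$

Thus $Q\in\mathcal P$. Since $1-p_{j-1}>\varepsilon$, we have $Q(\{z_\theta\})>\varepsilon$. Finally, $z_\theta\to z$ as $\theta\to1$. $\square$

Write $\delta^*(v|X)=\max_{\xi\in X}v^T\xi$ for the support function.

**Theorem 3.2.** *Let the sets be nested and $\mathcal U_\mu\cap\operatorname{int}X_1\ne\emptyset$. Consider the convex program*

$$
\begin{aligned}
\min_{x\in\chi,\ \beta_j\in\mathbb R^k}\ \ &c^Tx\\
\text{s.t.}\ \ &w_0(x)+\delta^*(w(x)-\varepsilon\beta_j|X_j)+\delta^*(\beta_j|\mathcal U_\mu)+\sum_{i=1}^Jr_{ji}\,\delta^*(-\beta_j|X_i)\le0,\quad j\in\mathcal J_\varepsilon .
\end{aligned} \tag{14}
$$

*Every $x$ feasible for (1) at level $\varepsilon$ is feasible for (14), with suitable $\beta_j$. Every $x$ feasible for (14) is feasible for (1) at level $\Gamma_J\varepsilon$. If $\Gamma_J\varepsilon\le1$ and $1\le\gamma<\Gamma_J$, there is an instance in which no convex set lies between the feasible regions at levels $\varepsilon$ and $\gamma\varepsilon$.*

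*Proof.* Dualize the equation $\varepsilon z+\sum_ir_{ji}u_i=\mu$, where $z\in X_j$, $u_i\in X_i$ and $\mu\in\mathcal U_\mu$. These sets are convex and compact, so the minimax theorem gives

$$
\delta^*(w|Z_j)=\inf_\beta\Big\{\delta^*(w-\varepsilon\beta|X_j)+\delta^*(\beta|\mathcal U_\mu)+\sum_ir_{ji}\delta^*(-\beta|X_i)\Big\}.
$$

The set $X_1$ contains a ball of some radius $\rho>0$ about a point $\mu_0\in\mathcal U_\mu$. Hence the expression in braces is at least $w^T\mu_0+(1-\varepsilon)\rho\|\beta\|_2$, and the infimum is attained.

Let $a(\xi)=w_0(x)+w(x)^T\xi$. The constraints of (14) can therefore be met exactly when $a\le0$ on every $Z_j$. By Lemma 3.1 and continuity, this means that

$$
a(z)>0\ \Longrightarrow\ V(\{z\})\le\varepsilon .
$$

This condition follows from $V(a)\le\varepsilon$. By (6) and (10), it implies $V(a)\le\Gamma_J\varepsilon$. The last assertion follows from Theorem 2.3, with $x=(w_0,w)$ and $\chi$ a large ball. $\square$

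In particular, suppose that (1) is feasible at level $\varepsilon/4$. Solving (14) at level $\varepsilon/\Gamma_J$ then gives a decision of risk at most $\varepsilon$ that costs no more than the best decision of risk $\varepsilon/4$. If $\chi$, $\mathcal U_\mu$ and the $X_j$ are polytopes or ellipsoids, then (14) is a second order cone program.

The same program handles overlapping sets.

**Corollary 3.3.** *Let the confidence sets have any pattern of width $\omega\ge1$, and let (H) hold with $\mu_0\in\operatorname{int}X_j$ for all $j$. Order the sets so that $p_1\le\dots\le p_J$, and put $Y_j=\bigcap_{l\ge j}X_l$. Then the feasible $x$-region of (14), with $Y_j$ in place of $X_j$, lies between those of (1) at levels $\varepsilon$ and $\omega\Gamma_J\varepsilon$. The program can be written with $O(J^3)$ support functions of the original sets.*

*Proof.* Let $\mathcal P^-\subset\mathcal P$ be the information set defined by the $Y_j$ and the $p_j$, and let $V^-$ be its worst case probability. For $j<J$, the set $Y_j$ is the intersection of at most $\omega$ of the sets $X_j,\dots,X_{J-1}$, namely those whose indices are minimal in the pattern. Thus $P(Y_j^c)\le\omega(1-p_j)$ for $P\in\mathcal P$, and so

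$$
\omega^{-1}P+(1-\omega^{-1})\delta_{\mu_0}\in\mathcal P^- .
$$

It follows that $V^-\le V\le\omega V^-$. Theorem 3.2, applied to $\mathcal P^-$, gives both inclusions. Since the interiors of the $X_l$ meet, $\delta^*(v|Y_j)$ is the minimum of $\sum_{l\ge j}\delta^*(v_l|X_l)$ subject to $\sum_lv_l=v$ [15, Corollary 16.4.1]. This gives the size bound. $\square$

By (11), the factor $\omega\Gamma_J$ is less than four times the best one for the given pattern.

**Remark 3.1.** The model in [6] also has upper bounds $P(X_j)\le\bar p_j$, where $\bar p_j\ge p_j$. If $k\ge2$ and $X_j\subset\operatorname{int}X_{j+1}$ for all $j<J$, they do not affect (1), so Theorem 3.2 covers them.

To see this, write $P\in\mathcal P$ as $\sum_j(p_j-p_{j-1})P_j$ by (12), and choose $d\ne0$ with $w(x)^Td=0$. For $j\ge2$, replace each point drawn from $P_j$ by the endpoints of the chord of $X_j$ through it in direction $d$, with weights that preserve its mean. These endpoints lie on the boundary of $X_j$, hence outside $X_{j-1}$. The new distribution has the same mean and the same law of $w(x)^T\xi$, and it gives each $X_j$ probability exactly $p_j$.

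**Remark 3.2.** For $J=2$, $\bar p_1=1$ and small $\rho$, the instance in Theorem 2.3 satisfies conditions (C1)–(C3) of [6]. The strict feasibility condition (C1) is met by $\frac12(P^*+\delta_0)$. Its feasible region is nonconvex, so the equivalence stated in [6, Theorem 3.1] fails. The proof there uses a single multiplier for all confidence sets in passing from its (17) to its (18). The next example shows that the resulting loss is unbounded.

**Example 3.1.** Let $k=1$, $\mathcal U_\mu=\{0\}$, $X_1=[-1,1]$, $X_2=[-L,L]$, $p_1=1-s$ and $\bar p_1=1$, where $L>1$ and $0<s<\varepsilon\le1/2$. Consider the constraint $\xi-x\le0$. Every $x\ge1$ has risk at most $s$. Moreover, $\mathcal J_\varepsilon=\{1\}$ and $Z_1=[-1,1]$, so (14) gives the exact condition $x\ge1$.

Taking expectations in the constraints of program (15) of [6] gives $\mathbb E_P(t+\xi-x)^+\le\varepsilon t$ for some $t>0$ and all $P\in\mathcal P$. For $P=\frac s2(\delta_L+\delta_{-L})+(1-s)\delta_0$, this implies

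$$
\tfrac s2(t+L-x)+\big(\varepsilon-\tfrac s2\big)(t-x)\le\varepsilon t,
$$

that is, $x\ge sL/(2\varepsilon)$. For large $L$, that program rejects $x=1$, although its risk can be an arbitrarily small fraction of $\varepsilon$.

## 4. Nonlinear DRCCP under first and second order moment and nested confidence sets information

Let $g:\mathbb R^k\times\mathbb R^n\to\mathbb R$ be concave in $\xi$ and convex in $x$. Consider

$$
\min\ c^Tx\quad\text{s.t.}\quad\inf_{P\in\mathcal P'}P(g(\xi,x)\le0)\ge1-\varepsilon,\quad x\in\chi . \tag{15}
$$

We keep the nested sets and the notation of Section 3, and assume (H). Following [5], we bound the second order moment about $\mu_0$. With $\Phi(\xi)=(\xi-\mu_0)(\xi-\mu_0)^T$, let

$$
\mathcal P'=\{P\in\mathcal P:\ \mathbb E_P[\Phi(\xi)]\preceq\Sigma\ \text{ for some }\Sigma\in\mathcal U_\Sigma\}.
$$

Here $\preceq$ is the semidefinite order, and $\mathcal U_\Sigma$ is a nonempty convex compact set of positive semidefinite matrices. For $j\in\mathcal J_\varepsilon$, let $Z_j'$ consist of those $z\in X_j$ for which there are $u_i\in X_i$ and $\Sigma\in\mathcal U_\Sigma$ with

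$$
\varepsilon z+\sum_ir_{ji}u_i\in\mathcal U_\mu,\qquad \varepsilon\Phi(z)+\sum_ir_{ji}\Phi(u_i)\preceq\Sigma .
$$

The second condition is a linear matrix inequality by Schur complement. The set $Z_j'$ is convex and compact, and it contains $\mu_0$. Let $g_*(v,x)=\inf_\xi\{v^T\xi-g(\xi,x)\}$, which is jointly concave in $(v,x)$.

**Theorem 4.1.** *Under these assumptions, the feasible $x$-region of the convex program*

$$
\min_{x\in\chi,\ v_j\in\mathbb R^k}\ c^Tx\quad\text{s.t.}\quad\delta^*(v_j|Z_j')-g_*(v_j,x)\le0,\quad j\in\mathcal J_\varepsilon, \tag{16}
$$

*lies between those of (15) at levels $\varepsilon$ and $\Gamma_J\varepsilon$. The constant is best possible in the sense of Theorem 3.2.*

*Proof.* Let $V'$ be the worst case probability over $\mathcal P'$. By Jensen's inequality, moving part of a measure to its barycenter does not increase $\mathbb E[\Phi]$ in the semidefinite order. Mixing with $\delta_{\mu_0}$ does not increase it either, because $\Phi\succeq0$ and $\Phi(\mu_0)=0$. The proof of Lemma 2.1 uses only these two operations. Hence (6) holds for $V'$.

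In the first part of the proof of Lemma 3.1, the measure $\varepsilon\delta_z+\sum_ir_{ji}\delta_{u_i}$ arises from $Q$ by moving each $R_i$ to its barycenter. In the second part, $Q$ arises from this measure by the same two operations as above. Therefore

$$
\operatorname{cl}\{z:V'(\{z\})>\varepsilon\}=\bigcup_{j\in\mathcal J_\varepsilon}Z_j'.
$$

The function $g(\cdot,x)$ is continuous, and $\{\xi:g(\xi,x)>0\}$ is open and convex. As in Theorem 3.2, the condition that $g(\cdot,x)\le0$ on all $Z_j'$ follows from feasibility at level $\varepsilon$ and implies feasibility at level $\Gamma_J\varepsilon$. Since $g(\cdot,x)$ is finite everywhere, Fenchel's duality theorem [15, Theorem 31.1] gives

$$
\max_{z\in Z_j'}g(z,x)=\min_v\{\delta^*(v|Z_j')-g_*(v,x)\},
$$

which yields (16).

For sharpness, take $g(\xi,x)=w_0(x)+w(x)^T\xi$ and $\mathcal U_\Sigma=\{LI\}$, with $L$ so large that $\mathcal P'=\mathcal P$. $\square$

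## 5. Conclusions

When the confidence sets share an admissible mean, their inclusion pattern determines the largest possible convexity gap through formula (4). This constant stays bounded over a class of patterns exactly when their widths are bounded. For nested sets it is $4\cos^2(\pi/(J+2))$. Programs (14) and (16) attain it under the assumptions of Theorems 3.2 and 4.1.

Some questions remain. The extremal examples lie in dimension $J$, and we have not determined the best constant in a fixed dimension $k<J$. For overlapping sets, we do not know whether a program of polynomial size can attain $\Gamma(\Pi)$ itself. Finally, Theorem 2.3 limits convex approximations only, so nonconvex algorithms might achieve smaller factors.
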